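# Complexity of the Slab Variance Path in Bayesian Group Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group selection with a spike and slab prior is often carried out by computing the maximum a posteriori (MAP) model at several values of the slab variance. We ask how complicated the path of MAP models is when this variance moves continuously, in linear regression with $G$ groups, a Gaussian slab and known error variance. For designs arbitrarily close to orthogonal, some responses make the path visit all $2^G$ models. Under Gaussian errors the average behavior is much simpler. Let the prior inclusion probability be $G^{-a}$ with $a>1$. For every design and every mean vector, the expected distance travelled by the fitted values over a tenfold range of the slab variance is at most linear in the index of resolvability of the prior. For $s$ active groups of moderate size and strength, this bound is of order $s\log G$. Under additional eigenvalue conditions, the expected number of model changes is at most of order $s\sqrt{\log G}$. Both orders are attained for $s\le\sqrt G$, whereas orthogonal designs give $O(s)$ changes. At $a=1$ the upper bounds grow by at most a factor $\log G$. As a consequence, choosing the slab variance with an independent replicate of the response has a small cost, however fine the grid.

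**Keywords:** group selection, spike and slab priors, regularization path, degrees of freedom, index of resolvability.

## 1 Introduction

Variable selection methods are seldom run at a single value of their tuning parameter. The analyst usually examines a path of solutions and then chooses a point on it. This is routine for penalized regression, including subset selection with a ridge penalty (Hazimeh and Mazumder, 2020). It is also common with spike and slab priors (George and McCulloch, 1993; Narisetty and He, 2014), where solutions are traced against a prior variance (Ročková and George, 2014). The complexity of the path determines how much is missed by looking at only a few of its points.

Consider a regression with $G$ groups of covariates,

$$Y=\sum_{g=1}^G X_g\beta_g+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n), \tag{1.1}$$

where $X_g$ has $m_g$ columns and $p=\sum_g m_g$. Group spike and slab priors for this model were studied by Xu and Ghosh (2015) and by Yang and Narisetty (2020). The latter authors include each group with probability $q$, give it a Gaussian slab with variance $\sigma^2\tau^2$, and prove strong selection consistency. In their implementation $q=1/G$, and the MAP model is computed at values of $\tau^2$ that are a factor of ten apart. They support this choice with a plot in which the model size changes slowly with $\tau^2$, and with the observation that $q$ and $\tau^2$ have related effects.

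The two hyperparameters nevertheless act differently. The log posterior of a model is affine in the prior log odds, with slope equal to the model size, so the MAP model changes at most $G$ times as $q$ varies. No such argument applies to $\tau^2$. To our knowledge, the number of models on the path in $\tau^2$ has not been studied.

The closest results concern the Lasso. Mairal and Yu (2012) showed that its path can have $(3^p+1)/2$ segments. For $n\ge p$, Li and Singer (2018) obtained a polynomial bound after a Gaussian perturbation of the design, and Sharma (2026) gave an expected bound of order $np^{5/2}$, up to a logarithm, for a fixed perturbation size. These analyses fix the response and randomize the design. Smoothed analysis of discrete optimization similarly relies on independently perturbed coefficients in a linear objective (Beier and Vöcking, 2006). In our problem the design is fixed, the objective is nonlinear in the model index, the fitted values are discontinuous, and the regression error is the only source of randomness.

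In this paper, we determine both the worst case and the expected complexity of the path, for known $\sigma^2$. We first show that the path can contain all $2^G$ models within an arbitrarily short interval of $\tau^2$. We then bound the expected length of the path of fitted values, with no assumption on the design or the mean. Under eigenvalue conditions this also bounds the expected number of model changes. For $s$ active groups of moderate size and strength and $q=G^{-a}$, $a>1$, the bounds over a tenfold range of $\tau^2$ are of order $s\log G$ and $s\sqrt{\log G}$. We show that neither order can be improved.

The main step bounds the total size of the jumps by a geometric mean of two quantities. One is the curvature of the maximal log posterior in the direction of $\log\tau^2$. The other is the contribution of discontinuities to the degrees of freedom, studied by Tibshirani (2015) and Mikkelsen and Hansen (2018). We control both by the resolvability argument of Barron and Cover (1991) and Zhang (2006). The subsequent count, which divides a length by a smallest step, parallels the shadow bound of Kelner and Spielman (2006).

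Section 2 defines the path and states the results. Section 3 specializes them to two statistical models, Section 4 treats grids and validation, and Section 5 concludes. The proofs are given in the Supplementary Material that follows.

## 2 The Slab Variance Path

Throughout, the design is fixed and expectations are taken under $Y=\mu+\epsilon$. The mean $\mu\in\mathbb R^n$ is arbitrary unless we say otherwise. A column of the design is called normalized if its squared norm is $n$.

### 2.1 Model

We use the prior of Yang and Narisetty (2020): independently over the groups,

$$\beta_g\mid Z_g\sim(1-Z_g)\,\delta_0+Z_g\,\mathcal N(0,\sigma^2\tau^2I_{m_g}),\qquad Z_g\sim\text{Bernoulli}(q). \tag{2.1}$$

As in their consistency theory, $\sigma^2$ is known. We assume $0<q<1/2$ and write $\kappa=\log\{(1-q)/q\}$, $u=\log\tau^2$ and $\lambda=n\tau^2$.

**Model indices:** A model $k$ is a set of groups. It has $|k|$ groups, $|m(k)|$ columns, design matrix $X(k)$ and prior probability $w_k=q^{|k|}(1-q)^{G-|k|}$. When $\mu$ is sparse, $t$ denotes the true model.

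**Model symbols:** We set $A_k=\{I+\tau^2X(k)X(k)'\}^{-1}$ and $H_k=I-A_k$. Then $H_kY$ is the posterior mean of $X\beta$ under model $k$, which is a ridge regression fit.

### 2.2 Path of the MAP Estimator

Integrating out $\beta$ gives $P(Z=k\mid Y)\propto\exp\{\ell_k(u)\}$, where

$$\ell_k(u)=\frac{Y'H_kY}{2\sigma^2}+\frac12\log\det A_k+\log w_k. \tag{2.2}$$

Let $\hat k(u)$ maximize (2.2), with ties broken by a fixed ordering of the models, and let $\hat\mu(u)=H_{\hat k(u)}Y$. We study these on a compact interval $\mathcal I$ of values of $u$, with length $|\mathcal I|>0$. An interval of length $\log 10$ is called a *decade*.

Call $u$ exceptional if $\ell_k(u)=\ell_l(u)$ for two models with $X(k)X(k)'\ne X(l)X(l)'$. For such models, $\ell_k-\ell_l$ is a nonconstant polynomial in $Y$ and is analytic in $u$. Hence a given $u$ is almost surely not exceptional, and $\mathcal I$ almost surely contains finitely many exceptional points. Between them $\hat k$ is constant.

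**Knots:** A knot is an interior point of $\mathcal I$ with different selected models on its two sides. Let $N$ be the number of knots, and let $N_M$ count those at which both models have at most $M$ groups.

**Length:** Let $V$ be the supremum of $\sum_i\|\hat\mu(u_{i+1})-\hat\mu(u_i)\|$ over finite increasing sequences of nonexceptional points in $\mathcal I$. It includes both the jumps and the smooth motion between knots.

*Remark.* The orthogonal design $X'X=nI$ provides a benchmark. With $x_g=\|X_g'Y\|^2/(n\sigma^2)$, group $g$ is selected when

$$\frac{\lambda x_g}{1+\lambda}-m_g\log(1+\lambda)>2\kappa .$$

The left side is unimodal in $\lambda$, so each group contributes at most two knots. Its supremum over $\lambda$ is twice the Chernoff exponent of the upper tail of $\chi^2_{m_g}$ at $x_g$. An inactive group is therefore ever selected with probability at most $e^{-\kappa}\le2q$. Thus $N\le 2G$, and $EN\le2|t|+4Gq$ when $\mu=X(t)\beta(t)$.

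### 2.3 Theoretical Results

The bound $N\le2G$ does not survive small departures from orthogonality.

**Theorem 2.1.** *Let $n\ge2G$ and $\eta\in(0,1)$, and fix $q$ and $\mathcal I$. There are a design with $G$ groups of two normalized columns, satisfying $\|X'X/n-I\|_{\rm op}\le\eta$, and a nonempty open set of responses for which each of the $2^G$ models is the unique MAP model at some $u\in\mathcal I$. Likewise, there is such a design with $2G$ ungrouped columns whose path visits at least $2^G$ models for an open set of responses.*

To describe the average behavior, let $p_\mu$ and $p_k$ be the densities of $\mathcal N(\mu,\sigma^2I)$ and $\mathcal N(0,\sigma^2A_k^{-1})$. The latter is the marginal density of $Y$ under model $k$. Define the index of resolvability on $\mathcal I$ and a related quantity by

$$\mathcal R=\sup_{u\in\mathcal I}\,\min_k\{\mathrm{KL}(p_\mu\,\|\,p_k)+\log(1/w_k)\},\qquad 
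\Xi=\inf_{0\le\alpha<1}\frac{\mathcal R+Gq^\alpha+1}{1-\alpha}.$$

**Theorem 2.2.** *For every design and every $\mu\in\mathbb R^n$,*

$$EV\le 26\,\sigma\,\big(|\mathcal I|+|\mathcal I|^{1/2}\big)\,\Xi .$$

*In particular, $EV\le100\,\sigma\,\Xi$ on a decade.*

The theorem allows $p>n$, collinear groups and groups of any size. It also covers the groupwise $g$-prior, which amounts to a change of design. The choices $\alpha=1/a$ and $\alpha=1-1/\log G$ give, for $G\ge3$,

$$\Xi\le\frac{a}{a-1}(\mathcal R+2)\ \text{ if } q=G^{-a},\ a>1;\qquad \Xi\le(\mathcal R+4)\log G\ \text{ if } q=1/G. \tag{2.3}$$

The index $\mathcal R$ is small when some small model approximates $\mu$. Indeed,

$$2\,\mathrm{KL}(p_\mu\,\|\,p_k)=\mu'A_k\mu/\sigma^2-\log\det A_k-\mathrm{tr}\,H_k,\qquad \mu'A_k\mu=\min_b\{\|\mu-X(k)b\|^2+\|b\|^2/\tau^2\}.$$

For normalized columns, Hadamard's inequality then shows that for any model $k$ and coefficient vector $b$,

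$$\mathcal R\le\sup_{u\in\mathcal I}\left\{\frac{\|\mu-X(k)b\|^2+\|b\|^2/\tau^2}{2\sigma^2}+\frac{|m(k)|}{2}\log(1+\lambda)\right\}+|k|\log\frac1q+2Gq. \tag{2.4}$$

For the remaining results we use the following conditions.

(A.1) On the groups: $\|X_g\|_{\rm op}^2\le n\phi_+$ for every $g$.

(A.2) On the sparse eigenvalues: $X(k)'X(k)\succeq n\phi_-I$ whenever $|k|\le2M$, where $\phi_->0$.

(A.3) On the slab variance: $\lambda\ge1$ throughout $\mathcal I$.

(A.4) On the signal: the columns are normalized, $\mu=X(t)\beta(t)$ with $|t|\le s$ and $s\ge1$, and throughout $\mathcal I$,

$$\frac{\|\beta(t)\|^2}{\sigma^2\tau^2}+|m(t)|\log(1+\lambda)\le C_0\,s\log G .$$

Conditions (A.1)–(A.3) ensure that a change of model moves the fitted values appreciably. Condition (A.4) bounds the size and strength of the active groups from above. We impose no lower bound on the signal, so the results include regimes in which consistent selection is impossible.

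**Theorem 2.3.** *Under conditions (A.1)–(A.3), for every $\mu$,*

$$EN_M\le 26\left(\frac{1+\phi_+}{2\kappa\phi_-}\right)^{1/2}\big(|\mathcal I|+|\mathcal I|^{1/2}\big)\,\Xi .$$

For designs of full column rank we may take $M=G$, and then $N_M=N$. When $p>n$, only changes between models with at most $M$ groups are counted. If the prior is restricted to $|k|\le M$, these are all the changes. The proofs of Theorems 2.2 and 2.3 apply unchanged to that prior, with the same $w_k$ and with the minimum in $\mathcal R$ taken over the retained models.

The next theorem identifies the exact orders for sparse signals.

**Theorem 2.4.** *Let $q=G^{-a}$ with $a\ge1$ and $G\ge3$.*

*(i) Suppose that $a>1$, or that $a=1$ and $s\ge G^\eta$ for some $\eta\in(0,1)$. On any decade, (A.4) implies $EV\le C\sigma s\log G$, and (A.1)–(A.4) imply $EN_M\le Cs\sqrt{\log G}$. The constant $C$ depends only on $a$, $\eta$, $C_0$ and, in the second bound, $\phi_\pm$.*

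*(ii) There is $c=c(a)>0$ with the following property. For all sufficiently large $G$, all integers $1\le s\le\sqrt G$ and all $n\ge2G+s$, there are a design with groups of size two and a mean that satisfy (A.1)–(A.4) on the decade $2\le\lambda\le20$, with $M=G$, $\phi_-=10^{-3}$, $\phi_+=2$ and $C_0=200a$, and for which*

$$EV\ge c\,\sigma s\log G,\qquad EN\ge c\,s\sqrt{\log G}.$$

Compared with the orthogonal benchmark, correlation can thus multiply the expected number of knots by $\sqrt{\log G}$, and in the setting of part (i) by no larger order. In the construction, each active group has many proxies with different within-group correlations. Yang and Narisetty (2020) point out that their slab is sensitive to this correlation. Here the preferred correlation shifts with $\tau^2$, so the proxies replace one another along the path.

## 3 Applications to Specific Statistical Models

We apply the bounds to the two special models treated by Yang and Narisetty (2020). In both, the columns are normalized, $\mathcal I$ is a decade and $q=G^{-a}$ with $a>1$.

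### 3.1 Nonparametric Additive Models

Suppose that $\mu$ is a sum of a fixed number of univariate components and that each of $G$ covariates is expanded in $d$ basis functions. For components of smoothness $r$, assume the approximation property that $\|\mu-X(t)b\|^2=O(nd^{-2r})$ for some $b$ of bounded norm. Take $d\asymp(n/\log n)^{1/(2r+1)}$ and keep $\sigma$ and $\mathcal I$ fixed. Theorem 2.2, (2.3) and (2.4) give

$$EV=O\big(n^{1/(2r+1)}(\log n)^{2r/(2r+1)}+\log G\big).$$

No condition on the dependence between the covariates is needed.

### 3.2 Seemingly Unrelated Regressions

Stack $T$ regressions with independent errors of variance $\sigma^2$ and a common support of size $s$, and let $n$ be the total sample size. Each feature forms a group of $T$ columns with disjoint supports, so (A.1) holds with $\phi_+=1$. The Gram matrix is block diagonal over the regressions, so (A.2) can be checked in each regression separately. Under (A.2) and (A.3), Theorem 2.3 gives

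$$EN_M=O\left(\sup_{u\in\mathcal I}\frac{\|\beta\|^2/(\sigma^2\tau^2)+sT\log(1+\lambda)}{\sqrt{\log G}}+s\sqrt{\log G}\right).$$

## 4 Computation

We now turn to the choice of a grid for $\tau^2$. Here $\mathcal I$ is a decade, and we assume that the MAP model is found exactly at each grid point.

### 4.1 Resolution of the Grid

Divide $\mathcal I$ into $D$ equal cells, and let $\underline u$ be the left endpoint of the cell containing $u$. The distance $\|\hat\mu(u)-\hat\mu(\underline u)\|$ is at most the length of the path within that cell. Theorem 2.2 therefore gives

$$E\,\frac1{|\mathcal I|}\int_{\mathcal I}\|\hat\mu(u)-\hat\mu(\underline u)\|\,du\le\frac{100\,\sigma\,\Xi}{D}.$$

For comparison, Lemma S.2 bounds the root mean squared error of $\hat\mu(u)$ by $8\sigma\sqrt\Xi$. With $D$ of order $\sqrt\Xi$, the average discretization error is of the same order as this bound, for every design.

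### 4.2 Validation

Oracle inequalities for continuous hyperparameters are available when the fit is Lipschitz in the hyperparameter (Feng and Simon, 2020). The MAP fit is discontinuous, but the length bound can take the place of the Lipschitz condition.

**Corollary 4.1.** *Let $Y^*\sim\mathcal N(\mu,\sigma^2I)$ be independent of $Y$, and let $\hat u$ minimize $\|Y^*-\hat\mu(u)\|$ over a fixed finite grid $\mathcal U\subset\mathcal I$. For every design, every $\mu$ and every such grid,*

$$E\|\hat\mu(\hat u)-\mu\|\le E\min_{u\in\mathcal U}\|\hat\mu(u)-\mu\|+\sigma+6\sigma\sqrt{\log(303\,\Xi)} .$$

The remainder does not depend on the number of grid points, and it involves $\Xi$ only through its logarithm.

## 5 Conclusion

The slab variance path can contain every model, although the path in the inclusion probability has at most $G$ knots. Under Gaussian errors its expected length over a decade is at most $100\,\sigma\,\Xi$ for every design. In the sparse setting of Theorem 2.4, the largest expected length and number of knots have exact orders $\sigma s\log G$ and $s\sqrt{\log G}$.

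Several cases remain open. For $q=1/G$ and $s=G^{o(1)}$, our upper and lower bounds differ by a factor of at most $\log G$. Our lower bound uses designs with $n>p$. Finally, we have not treated an unknown $\sigma^2$, $K$-fold cross-validation, or the output of a stochastic search that may miss the MAP model.

## Supplementary Material

By rescaling, we take $\sigma=1$. A dot denotes differentiation in $u$.

### S.1 Proof of Theorem 2.1

The idea is to make the log posterior, to first order, a negative squared distance between the parameter and a subset sum. Exponential examples have a long history in parametric integer programming (Carstensen, 1983).

Put $\Gamma=X'X/n$ and $z=X'Y/\sqrt n$. Since $n\ge2G$, any positive definite $\Gamma$ and any $z\in\mathbb R^{2G}$ can be realized. With subscripts denoting restriction to model $k$,

$$2(\ell_k-\ell_\emptyset)=z_k'(\lambda^{-1}I+\Gamma_k)^{-1}z_k-\log\det(I+\lambda\Gamma_k)-2\kappa|k|. \tag{S.1}$$

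This expression is invariant under rotations within groups. We rotate each pair of columns by $45^\circ$ and start from a block diagonal $\Gamma$ with blocks $\mathrm{diag}(1+\rho,1-\rho)$, where $\rho=\eta/2$. Rotating back gives normalized columns.

Fix an interior point $u_*$ of $\mathcal I$. At this point, put $d_1=\lambda^{-1}+1+\rho$, $d_2=\lambda^{-1}+1-\rho$ and $T=\log(\lambda^2d_1d_2)+2\kappa>0$. For $\xi_g\in(0,T)$, choose

$$z_{g1}^2=\xi_gd_1,\qquad z_{g2}^2=(T-\xi_g)d_2 .$$

Then (S.1) vanishes at $u_*$ for every $k$. Moreover, $\dot\ell_k(u_*)=\nu(k):=\sum_{g\in k}\nu_g$, where

$$\nu_g=\frac1{2\lambda}\left(\frac{\xi_g}{d_1}+\frac{T-\xi_g}{d_2}\right)-\text{constant}.$$

Since $d_1\ne d_2$, this is a nonconstant affine function of $\xi_g$. We can therefore choose the $\xi_g$ arbitrarily small with all $2^G$ sums $\nu(k)$ distinct.

For a small $\delta>0$, make two perturbations. For $g\ne g'$, set the entry of $\Gamma$ linking the second coordinates of $g$ and $g'$ equal to $\delta\nu_g\nu_{g'}d_2^2/(z_{g2}z_{g'2})$. Also subtract $\delta\nu_g^2d_2/(2z_{g2})$ from $z_{g2}$. The columns remain normalized. The first perturbation has no first order effect on the determinant, because it vanishes on the diagonal. At $u=u_*+\delta x$, uniformly for bounded $x$, (S.1) equals

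$$\delta\Big\{2x\,\nu(k)-\sum_{g\ne g'\in k}\nu_g\nu_{g'}-\sum_{g\in k}\nu_g^2\Big\}+O(\delta^2)=\delta\big\{x^2-(x-\nu(k))^2\big\}+O(\delta^2),$$

where the first sum is over ordered pairs. For sufficiently small $\delta$, model $k$ is the unique maximizer at $x=\nu(k)$, all these points lie in $\mathcal I$, and $\|\Gamma-I\|_{\rm op}\le\eta$. The finitely many strict inequalities persist in a neighborhood of $Y$.

For ungrouped columns, use the same construction with $4\kappa$ in place of $2\kappa$ in $T$. Models made of whole pairs behave as before. At $\delta=0$, $\xi_g=0$ and $u=u_*$, a single column of pair $g$ contributes

$$\frac{Td_2}{2(1+\lambda^{-1})}-\log(1+\lambda)-2\kappa<\frac T2-\log(1+\lambda)-2\kappa\le0$$

to (S.1). For small $\xi_g$ and then small $\delta$, every model that splits a pair therefore loses by a fixed margin. ∎

### S.2 Proof of Theorem 2.2

In the two lemmas, $u\in\mathcal I$ is fixed and $\hat k=\hat k(u)$. Put $\mathcal C_k=\mu'A_k\mu+\mathrm{tr}\,H_k^2$ and $L_k=\log(1/w_k)$. The first lemma is a version of the argument of Barron and Cover (1991).

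**Lemma S.1.** $E(\mathcal C_{\hat k}+8L_{\hat k})\le16(\Xi-1)$.

*Proof.* Let $h_i\in[0,1)$ be the eigenvalues of $H_k$. A Gaussian integral gives

$$-\log\int\sqrt{p_kp_\mu}=\frac14\mu'(I+A_k^{-1})^{-1}\mu-\frac14\sum_i\log\left\{1-\frac{h_i^2}{(2-h_i)^2}\right\}\ge\frac{\mathcal C_k}{16}.$$

Fix $\alpha\in[0,1)$ and put $\delta=(1-\alpha)/2$. By Hölder's inequality,

$$\int p_k^{1-\delta}p_\mu^\delta\le\Big(\int\sqrt{p_kp_\mu}\Big)^{2\delta}\le e^{-\delta\mathcal C_k/8}.$$

With $\Lambda_k=\log\{w_kp_k(Y)/p_\mu(Y)\}$, it follows that

$$E\sum_k\exp\{(1-\delta)\Lambda_k+\delta(\mathcal C_k/8+L_k)\}\le\sum_kw_k^\alpha\le\exp(Gq^\alpha).$$

Keep only the term $k=\hat k$ and apply Jensen's inequality. Since $\hat k$ maximizes $\Lambda_k$, we have $E\Lambda_{\hat k}\ge\max_kE\Lambda_k\ge-\mathcal R$. Hence $\delta E(\mathcal C_{\hat k}/8+L_{\hat k})\le\mathcal R+Gq^\alpha$. Optimizing over $\alpha$ proves the lemma. ∎

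**Lemma S.2.** *Let $F_k=\epsilon'(H_kY-\mu)-\mathrm{tr}\,H_k$. Then*

$$E|F_{\hat k}|\le16\,\Xi,\qquad E|\dot\ell_{\hat k}|\le16\,\Xi,\qquad E|\ddot\ell_{\hat k}|\le24\,\Xi,\qquad E\|\dot H_{\hat k}Y\|\le6\,\Xi,$$

*and $E\|\hat\mu(u)-\mu\|^2\le64\,\Xi$. The derivatives are taken with the model held fixed.*

*Proof.* Consider $W_k=\epsilon'B_k\epsilon-\mathrm{tr}\,B_k+2v_k'\epsilon$, where $B_k$ and $v_k$ are nonrandom, $B_k$ is symmetric, and

$$\|B_k\|_{\rm op}\le1,\qquad \mathrm{tr}\,B_k^2\le\mathrm{tr}\,H_k^2,\qquad \|v_k\|^2\le\mu'A_k\mu .$$

Diagonalize $B_k$ and use $-\frac12\log(1-2x)-x\le x^2/(1-2|x|)$ for $|x|<1/2$. This gives

$$\log Ee^{\pm W_k/4}\le\frac{\mathrm{tr}\,B_k^2+2\|v_k\|^2}{8}\le\frac{\mathcal C_k}4 .$$

Thus $E\sum_k\exp(|W_k|/4-\mathcal C_k/4-L_k)\le2$. By Jensen's inequality and Lemma S.1,

$$E|W_{\hat k}|\le E(\mathcal C_{\hat k}+4L_{\hat k})+4\log2\le16\,\Xi .$$

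The variable $F_k$ has this form with $B_k=H_k$ and $v_k=-A_k\mu/2$, which proves the first bound.

Next let $B_k=f(H_k)$ with $|f(h)|\le h(1-h)$ on $[0,1]$, and let $v_k=B_k\mu$. The requirements above hold, and $|Y'B_kY-\mathrm{tr}\,B_k|\le\mu'A_k\mu+|W_k|$. Since $\dot H_k=H_kA_k$, differentiating (2.2) gives

$$\begin{aligned}
\dot\ell_k&=\tfrac12(Y'B_kY-\mathrm{tr}\,B_k)-\tfrac12\mathrm{tr}\,H_k^2, &&\text{with } f(h)=h(1-h),\\
\ddot\ell_k&=\tfrac12(Y'B_kY-\mathrm{tr}\,B_k)-\mathrm{tr}(H_k^2A_k), &&\text{with } f(h)=h(1-h)(1-2h),\\
\|\dot H_kY\|^2&=(Y'B_kY-\mathrm{tr}\,B_k)+\mathrm{tr}(H_k^2A_k^2), &&\text{with } f(h)=h^2(1-h)^2 .
\end{aligned}$$

In absolute value these are at most $(\mathcal C_k+|W_k|)/2$, $\mathcal C_k+|W_k|/2$ and $\mathcal C_k+|W_k|$, respectively, each with its own $W_k$. The next three bounds follow, using $\sqrt{32\,\Xi}\le6\,\Xi$ for $\Xi\ge1$.

Finally, $\|H_kY-\mu\|^2\le2\|H_k\epsilon\|^2+2\|A_k\mu\|^2\le2(\mathcal C_k+|W_k|)$, with $B_k=H_k^2$ and $v_k=0$. ∎

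*Proof of the theorem.* For $\gamma>0$, let $\langle\cdot\rangle$ denote the average over models with weights proportional to $e^{\gamma\ell_k}$. The smoothed fit $\hat\mu_\gamma=\langle H_kY\rangle$ is smooth in $(u,Y)$. Define

$$S_1=\gamma\big\langle(\dot\ell_k-\langle\dot\ell_k\rangle)^2\big\rangle,\qquad S_2=\gamma\big\langle\|H_kY-\hat\mu_\gamma\|^2\big\rangle .$$

Because $\nabla_Y\ell_k=H_kY$, differentiation gives the three identities

$$\partial_u\hat\mu_\gamma=\langle\dot H_kY\rangle+\gamma\big\langle(\dot\ell_k-\langle\dot\ell_k\rangle)(H_kY-\hat\mu_\gamma)\big\rangle,$$

$$\partial_u\langle\dot\ell_k\rangle=\langle\ddot\ell_k\rangle+S_1,\qquad \mathrm{div}_Y\,\hat\mu_\gamma=\langle\mathrm{tr}\,H_k\rangle+S_2 .$$

The first gives $\|\partial_u\hat\mu_\gamma\|\le\langle\|\dot H_kY\|\rangle+\sqrt{S_1S_2}$. By the Cauchy–Schwarz inequality,

$$E\int_{\mathcal I}\|\partial_u\hat\mu_\gamma\|\,du\le\int_{\mathcal I}E\langle\|\dot H_kY\|\rangle\,du+\Big(E\int_{\mathcal I}S_1\,du\Big)^{1/2}\Big(\int_{\mathcal I}ES_2\,du\Big)^{1/2}. \tag{S.2}$$

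The second identity evaluates the first factor. With $\mathcal I=[u_-,u_+]$,

$$\int_{\mathcal I}S_1\,du=\langle\dot\ell_k\rangle\Big|_{u_-}^{u_+}-\int_{\mathcal I}\langle\ddot\ell_k\rangle\,du .$$

For the second factor, $\hat\mu_\gamma$ and its derivatives grow polynomially in $Y$. Gaussian integration by parts gives $E\,\mathrm{div}_Y\hat\mu_\gamma=E\,\epsilon'(\hat\mu_\gamma-\mu)$, so the third identity yields $ES_2=E\langle F_k\rangle$.

After these substitutions, the right side of (S.2) involves only averages of $\|\dot H_kY\|$, $\dot\ell_k$, $\ddot\ell_k$ and $F_k$. These quantities depend on $k$ only through $X(k)X(k)'$. They are bounded, uniformly in $k$ and $u$, by a constant times $1+\|Y\|^2$. At every nonexceptional $u$, their averages converge to their values at $\hat k(u)$ as $\gamma\to\infty$. By dominated convergence and Lemma S.2, the limit of the right side of (S.2) is at most

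$$6|\mathcal I|\,\Xi+\big\{(32+24|\mathcal I|)\,\Xi\big\}^{1/2}\big\{16|\mathcal I|\,\Xi\big\}^{1/2}\le26\big(|\mathcal I|+|\mathcal I|^{1/2}\big)\Xi .$$

Also $\hat\mu_\gamma(u)\to\hat\mu(u)$ at every nonexceptional $u$. Applying this to each sequence in the definition of $V$ shows that $V\le\liminf_{\gamma\to\infty}\int_{\mathcal I}\|\partial_u\hat\mu_\gamma\|\,du$. Fatou's lemma completes the proof. ∎

### S.3 Proof of Theorem 2.3

Suppose that $k$ maximizes (2.2) and $g\in k$. Let $\hat\beta^k$ minimize $\|Y-X(k)b\|^2+\|b\|^2/\tau^2$, whose minimum value is $Y'A_kY$. Setting the block $\hat\beta^k_g$ to zero raises this quadratic by exactly $\|X_g\hat\beta_g^k\|^2+\|\hat\beta_g^k\|^2/\tau^2$. Removing a group cannot decrease $\det A_k$. By (A.1) and (A.3),

$$0\le\ell_k-\ell_{k\setminus\{g\}}\le\tfrac12\,n(1+\phi_+)\|\hat\beta^k_g\|^2-\kappa .$$

At a knot, both adjacent models $k$ and $l$ maximize (2.2), and some group belongs to exactly one of them. Extend $\hat\beta^k$ and $\hat\beta^l$ by zeros. If $|k|,|l|\le M$, condition (A.2) gives

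$$\|H_kY-H_lY\|^2\ge n\phi_-\|\hat\beta^k-\hat\beta^l\|^2\ge\frac{2\kappa\phi_-}{1+\phi_+}.$$

Summing over the knots,

$$V\ge N_M\left(\frac{2\kappa\phi_-}{1+\phi_+}\right)^{1/2}, \tag{S.3}$$

and Theorem 2.2 finishes the proof. ∎

### S.4 Proof of Theorem 2.4

For part (i), (2.4) and (A.4) give $\mathcal R\le(C_0/2+a)s\log G+2$. Take $\alpha=1/a$ if $a>1$ and $\alpha=1-\eta$ if $a=1$. In both cases $Gq^\alpha\le s$, so $\Xi\le Cs\log G$. Since $\kappa\ge\frac12\log G$, Theorems 2.2 and 2.3 give the result.

For part (ii), we build $s$ orthogonal copies of a block that has of order $\sqrt\kappa$ knots on average. We take $G$ large throughout.

**Step 1: Construction of a block.** Let $\bar\Phi$ be the standard normal upper tail function. Put

$$\theta=\sqrt\kappa,\qquad b=\frac1{\sqrt{10}},\qquad \delta=\frac1{100\sqrt a},\qquad \zeta_0=1.71+2b\delta,\qquad \delta_1=\log\frac{\zeta_0}{1.71+b\delta}.$$

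Let $K$ be a constant depending only on $a$, chosen in Step 3, and let $J=\lfloor\delta_1\theta/K\rfloor$. For $j=0,\dots,J$, define

$$\zeta_j=\zeta_0e^{-jK/\theta},\qquad x_j=\frac{\theta(\zeta_j-1.71)}b,\qquad 1+\rho_j=e^{22jK/\theta},\qquad \lambda_j=\frac{10}{1+\rho_j}.$$

Then $x_j\in[\delta\theta,2\delta\theta]$, $\rho_j\in[0,0.05]$ and $\lambda_j\in[9.5,10]$.

The block contains one active group $g_0$, with $\rho=-0.99$, and $J+1$ classes of inactive proxies. Class $j$ has $G_j=\lceil1/\bar\Phi(x_j)\rceil$ groups, each with $\rho=\rho_j$. The block has at most $e^{3\delta^2\kappa}\le\sqrt G$ groups in total.

Take orthonormal vectors $e_0$ and $e_g,\tilde e_g$ for each group $g$ in the block, and put $v_g=3be_0+be_g$. Group $g$ has the two normalized columns

$$\sqrt{n/2}\,\big(\sqrt{1+\rho}\;v_g\pm\sqrt{1-\rho}\;\tilde e_g\big),$$

so that $X_gX_g'=n\{(1+\rho)v_gv_g'+(1-\rho)\tilde e_g\tilde e_g'\}$. The mean of the block is $1.9\,\theta v_{g_0}$, which corresponds to $\|\beta_{g_0}\|^2=361\kappa/n$.

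Place $s$ such blocks in orthogonal subspaces. Complete the design with inactive groups whose normalized columns are orthogonal to each other and to the blocks. This uses $2G+s$ dimensions. Within a block, the $v_g$ are unit vectors with pairwise inner products $0.9$, so their Gram matrix is at least $0.1I$. Conditions (A.1)–(A.4) follow with the stated constants. The posterior factorizes over the blocks, so we study one of them.

**Step 2: The block selects a single proxy.** Let $\epsilon_0,\epsilon_g,\tilde\epsilon_g$ be the coordinates of $\epsilon$ along $e_0,e_g,\tilde e_g$. Let $\mathcal E$ be the event that $|\epsilon_0|\le1$ and $\epsilon_g^2+\tilde\epsilon_g^2\le8\delta^2\kappa$ for every group in the block. A union bound gives $P(\mathcal E)\ge0.68$. We work on $\mathcal E$, at $\lambda=\lambda_j$.

For a model with $i\ge2$ groups, the projection of $Y$ onto its span has norm at most

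$$1.9\,\theta+(1+0.0008\,i\kappa)^{1/2}\le1.38\sqrt{i\kappa}.$$

As $1.38^2<2$, this model loses to the empty model. So does $\{g_0\}$, because

$$2(\ell_{\{g_0\}}-\ell_\emptyset)\le0.1(v_{g_0}'Y)^2+\tilde\epsilon_{g_0}^2-2\kappa<0 .$$

For a proxy $g$ in class $i$, put $y=(i-j)K/\theta$ and $\omega(y)=(1+e^{-22y}/10)^{-1/2}\in[0.95,1]$. The eigenvalue of $H_{\{g\}}$ along $v_g$ is $\omega(y)^2$. Define

$$T_g=2(\ell_{\{g\}}-\ell_\emptyset)+2\kappa,\qquad U_g=\omega(y)\,v_g'Y .$$

Since $-\log\det A_{\{g\}}\le2\log11<5$, we have $U_g^2-5\le T_g\le U_g^2+\tilde\epsilon_g^2$. Also $v_g'Y=1.71\,\theta+3b\epsilon_0+b\epsilon_g\ge1.69\,\theta$, so $U_g\ge1.5\,\theta$ and $T_g>2\kappa$. The block therefore selects the single proxy with the largest $T_g$, and

$$U_g-\frac5\theta\le\sqrt{T_g}\le U_g+\frac{\tilde\epsilon_g^2}{3\theta}. \tag{S.4}$$

**Step 3: At $\lambda_j$, class $j$ is likely to win.** Let

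$$\psi(y)=e^{-y}\omega(y)=(e^{2y}+e^{-20y}/10)^{-1/2}.$$

The function $\psi^{-2}$ is strongly convex with its minimum at zero. Hence $\psi(y)\le\psi(0)-c_0y^2$ for $|y|\le1$, with an absolute constant $c_0>0$. Moreover, $|\omega'|\le11$. For $g$ in class $i$,

$$U_g=\theta\zeta_j\psi(y)+3b\epsilon_0\omega(y)+b\,\omega(y)(\epsilon_g-x_i).$$

Write $U^*=\theta\zeta_j\psi(0)+3b\epsilon_0\omega(0)$.

The normal hazard rate at $x\ge0$ lies in $[x,x+1]$, so the hazard rate $r_i$ at $x_i$ lies in $[\delta\theta,3\delta\theta]$. Define

$$\xi_i=\max_{g\text{ in class }i}\big\{r_i(\epsilon_g-x_i)+\tilde\epsilon_g^2/4\big\}.$$

Log-concavity gives $\bar\Phi(x_i+x)\le\bar\Phi(x_i)e^{-r_ix}$ for every real $x$. Conditioning on $\tilde\epsilon_g$ and using a union bound, we obtain the unconditional estimate

$$P(\xi_i\ge x)\le G_i\bar\Phi(x_i)\,Ee^{\tilde\epsilon_g^2/4}\,e^{-x}\le3e^{-x}.$$

Since $1/(3\theta)\le b\,\omega(y)/(4r_i)$, the upper bound in (S.4) shows that on $\mathcal E$,

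$$\max_{g\text{ in class }i}\sqrt{T_g}\le U^*-\frac{c_0K^2(i-j)^2-11K|i-j|}{\theta}+\frac{\max(\xi_i,0)}{\delta\theta}. \tag{S.5}$$

On $[x_j-4/(\delta\theta),\,x_j]$ the hazard rate is at least $\delta\theta/2$, so $\bar\Phi\{x_j-4/(\delta\theta)\}\ge e^2\bar\Phi(x_j)$. Except with probability $\exp(-e^2)<0.001$, some group in class $j$ therefore has $\epsilon_g\ge x_j-4/(\delta\theta)$. On $\mathcal E$, the lower bound in (S.4) gives for this group

$$\sqrt{T_g}\ge U^*-\frac5{\delta\theta}. \tag{S.6}$$

Choose $K$ so that $\delta(c_0K^2r^2-11Kr)-5\ge10r$ for every integer $r\ge1$. When (S.5) and (S.6) hold, a class $i\ne j$ can win only if $\xi_i\ge10|i-j|$. The probability that this occurs for some $i\ne j$ is at most $6\sum_{r\ge1}e^{-10r}<0.001$. Thus the probability that $\mathcal E$ holds and class $j$ fails to win at $\lambda_j$ is at most $0.002$.

**Step 4: Counting.** For each $j<J$, class $j$ wins at $\lambda_j$ and class $j+1$ wins at $\lambda_{j+1}$ with probability at least $0.68-0.004$. On this event the block has a knot between the two values. It therefore has at least $0.6J$ knots in expectation.

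The paths of different blocks are independent, each has finitely many knots, and a given point is almost surely not a knot. Hence the blocks almost surely share no knots, and $EN\ge0.6\,sJ\ge c\,s\sqrt{\log G}$. Inequality (S.3) with $M=G$ gives $EV\ge c\,s\log G$, after decreasing $c$. ∎

### S.5 Proof of Corollary 4.1

Condition on $Y$ and write $\epsilon^*=Y^*-\mu$. Join the fits at consecutive grid points by segments. The resulting curve has length at most $V$. Parametrize it by arc length as $f(v)$, $v\ge0$, and keep it constant after its endpoint.

Let $f_*$ be the grid fit closest to $\mu$. For each integer $0\le i\le V$, consider the two variables

$$\frac{|\epsilon^{*\prime}(f(i)-f_*)|}{\|f(i)-f_*\|}\qquad\text{and}\qquad\int_i^{i+1}|\epsilon^{*\prime}\partial_vf(v)|\,dv,$$

with $0/0=0$. For each of them, the expectation of the exponential of one quarter of its square is at most $\sqrt2$; for the second this follows from Jensen's inequality. Their overall maximum $\Omega$ therefore satisfies $E(\Omega\mid Y)\le2\sqrt{\log(3+3V)}$.

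Let $d=\|\hat\mu(\hat u)-\mu\|$ and $d_*=\|f_*-\mu\|$. Write $\hat\mu(\hat u)=f(v)$ with $v\le V$, and compare it with $f(\lfloor v\rfloor)$, which is within distance one. The definition of $\hat u$ gives

$$d^2\le d_*^2+2\epsilon^{*\prime}\{\hat\mu(\hat u)-f_*\}\le d_*^2+2\Omega(d+d_*+2).$$

Thus $(d-\Omega)^2\le(d_*+\Omega)^2+4\Omega$, which implies $d\le d_*+3\Omega+1$. Take expectations, apply Jensen's inequality, and use $3+3EV\le303\,\Xi$. ∎
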